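\documentclass[reqno]{amsart}
\usepackage{amssymb,hyperref}
\def\N{{\mathbb{N}}}
\def\R{{\mathbb{R}}}
\def\X{{\mathbb{X}}}
\def\Y{{\mathbb{Y}}}
\def\G{{\mathbb{G}}}
\def\W{{\mathbb{W}}}
\def\Hm{{\mathcal{H}}}
\def\Lg{{\mathcal{L}}}
\def\ux{{\underline{x}}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[Envelope theorems with nondifferentiable solutions]{Envelope theorems with nondifferentiable solutions for static optimization and Calculus of Variations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The envelope theorem of Blot and Yilmaz in normed spaces requires a directionally differentiable solution and linearly independent constraints. We show that either requirement can be dropped. With independent constraints, the solution may be discontinuous, provided that the value is continuous on segments. When multipliers exist and the data are $C^3$, no constraint qualification is needed if a step $\theta$ of the parameter moves the solution by $o(\theta^{1/3})$. This fails for $O(\theta^{1/3})$, even for analytic data on a Hilbert space. We also find the sharp exponents for less regular data and for infinitely many constraints, and we treat isoperimetric problems.
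\end{abstract}
\maketitle

\section{Introduction}
We study the value $V(\pi)$ of the static problem
\[
(\mathcal{M}, \pi)
\left\{
\begin{array}{rl}
{\rm Maximize} & f(x, \pi)\\
{\rm subject\; to} & x \in \G,\\
& g_i(x, \pi) \geq 0 \;\; (1\le i\le k), \quad h_j(x, \pi) = 0 \;\; (1\le j\le \ell),
\end{array}
\right.
\]
set in a normed space, and of its variational counterpart
\[
(\mathcal{V}, \pi)
\left\{
\begin{array}{rl}
{\rm Maximize} & \int_0^T L(t,x(t), x'(t), \pi)\, dt\\
{\rm subject\; to} & x \in C^1([0,T], M),\; x(0) = a_0,\; x(T) = a_T,\\
& \int_0^T \mathfrak{g}_i(t, x(t), x'(t), \pi)\, dt \geq 0 \;\; (1\le i\le k),\\
& \int_0^T \mathfrak{h}_j(t, x(t), x'(t), \pi)\, dt = 0 \;\; (1\le j\le \ell).
\end{array}
\right.
\]
Let $p(\pi)$ be the partial differential of the Lagrangian with respect to $\pi$, evaluated at a solution $\ux(\pi)$ and at one of its multipliers. The envelope formula is the identity $DV=p$.

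Blot and Yilmaz \cite[Theorem 3.1]{BY1} prove it for data which are only Hadamard differentiable along the solution, with differentials continuous in $\pi$. They assume that $\ux$ has directional derivatives, that the differentials of the constraints are linearly independent, and that the dual space carries a continuous inner product. Their sequel on Optimal Control \cite{BY2} also differentiates the solution.

Other works avoid differentiating the solution, under other restrictions. The directional formulas of \cite{GD}, \cite[Section 4.3]{BS} and \cite{BaY} use $C^1$ data, a regularity condition on the constraints, and convergence of solutions; see \cite{MRT} for nonsmooth data and \cite{MY} for subdifferential estimates in Asplund spaces. Milgrom and Segal \cite[Theorem 2]{MS} integrate the formula along an arbitrary selection of solutions, when the feasible set is fixed and $\partial f/\partial\pi$ has an integrable bound which is uniform over this set. Bolte, Pauwels and Traor\'e \cite{BPT} allow arbitrary solutions and multipliers, for definable data in finite dimension, under Robinson's qualification.

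Our results hold in all normed spaces, with no condition on the dual.
\begin{itemize}
\item With independent constraints, the differentiability of $\ux$ is superfluous. Under the remaining assumptions of \cite{BY1} and a separability condition, $V$ is $C^1$ \emph{if and only if} it is continuous on segments (Corollary \ref{cor32}).
\item With no qualification, the integrated formula holds for every choice of multipliers if the data are $C^{j,\alpha}$, $j\in\{1,2\}$, and $\|\ux(\pi+\theta\varpi)-\ux(\pi)\|=o(\theta^{1/(j+\alpha)})$, provided that $p$ is integrable along the segment (Corollary \ref{cor33}).
\item All these exponents are sharp, and further smoothness does not lower the exponent $1/3$. For infinitely many constraints the threshold is $1/2$ (Propositions \ref{prop34} and \ref{prop35}).
\end{itemize}
The exponent $1/3$ contrasts with the theory at a single parameter, where second order terms can enter the derivative of $V$ as soon as the solution moves like $\theta^{1/2}$ \cite[Chapter 4]{BS}.

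Several tools are borrowed. The use of Brouwer's theorem under pointwise differentiability is due to Halkin \cite{Ha}, and Lemma \ref{lem44} is the Gauvin--Dubeau bound in that setting. Lemma \ref{lem42} adapts the classical method of major functions \cite{Sa}, \cite[Theorem 7.21]{Ru}. Bounding an image by the Hausdorff measure of a critical set comes from Morse--Sard theory \cite{No}. The gain of one order by the trapezoidal rule is familiar in stochastic calculus \cite{ER}. Our counterexamples follow the ideas of Whitney \cite{Wh} and Kupka \cite{Ku}, with a cubic as in \cite{BM}.

Section 2 fixes the notation. The static results are stated in Section 3 and proved in Section 4. Section 5 deals with $(\mathcal V,\pi)$.

\section{Notation and Preliminaries}
$\X$ and $\Y$ are real normed spaces, not necessarily complete, and $\G\subset\X$ is open.

\subsection{Differentiability} We write $D^+_G\psi(z;u):=\lim_{\theta\to0+}\theta^{-1}(\psi(z+\theta u)-\psi(z))$. A continuous linear map $D_H\psi(z)$ is the Hadamard differential of $\psi$ at $z$ if
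\[
\theta_n^{-1}(\psi(z+\theta_nu_n)-\psi(z))\to D_H\psi(z)\cdot u \quad\text{whenever } \theta_n\to0+,\ u_n\to u.
\]
In that case $\psi$ is continuous at $z$, and the difference quotients converge uniformly on compact sets of directions. $D_G$ and $D_F$ are the G\^ateaux and Fr\'echet differentials. A numerical index marks a partial differential, and in the proofs we abbreviate to $D$, $D_1$, $D_2$. A function $V$ is \emph{strictly differentiable} at $\pi_0$ if there is $p_0\in\Y^*$ such that, for each $\varepsilon>0$, $V-p_0$ is $\varepsilon$-Lipschitz near $\pi_0$.

For $0<\alpha\le1$, a map is $C^{j,\alpha}$ if it is Fr\'echet $C^j$ and its $j$-th differential is locally $\alpha$-H\"older. Every $C^3$ map is $C^{2,1}$.

\subsection{Hausdorff measures} For $r>0$, $\Hm^r$ is the Hausdorff outer measure built from the sums $\sum_n({\rm diam}\,U_n)^r$. On $\R$, $\Hm^1$ is the Lebesgue outer measure. Being Borel regular, $\Hm^r$ is continuous along increasing sequences of arbitrary sets. A set of $\sigma$-finite $\Hm^r$ measure is separable.

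Let $y$ and $\sigma$ map a set $B$ into normed spaces, and let $\eta>0$. Suppose that $\|\sigma(s)-\sigma(t)\|^{r'}\le C\|y(s)-y(t)\|^r$ whenever $\|y(s)-y(t)\|\le\eta$. Transporting coverings gives
\begin{equation}\label{eq21}
\Hm^{r'}(\sigma(B))\le C\,\Hm^r(y(B)).
\end{equation}

\begin{lemma}\label{lem21}
Let $x:[0,1]\to\X$. If $\|x(s)-x(t)\|^r=o(|s-t|)$ as $s\to t$, for each $t$, then $x([0,1])$ is $\Hm^r$-null. With $O$ in place of $o$, it has $\sigma$-finite $\Hm^r$ measure.
\end{lemma}
\begin{proof}
Let $E_n(C)$ be the set of the $t$ such that $\|x(s)-x(t)\|^r\le C|s-t|$ whenever $|s-t|\le1/n$. These sets increase with $n$ to a set $E(C)$, and \eqref{eq21} gives $\Hm^r(x(E(C)))\le C$. In the first case $E(C)=[0,1]$ for every $C>0$. In the second, $[0,1]=\bigcup_{C\in\N}E(C)$.
\end{proof}

\subsection{Multipliers} The \emph{data} are the real functions $f,g_i,h_j$ on $\G\times\Y$. We put $c:=(g,h)$ and $K:=\R^k_+\times\{0\}\subset\R^{k+\ell}$, so that the constraints read $c(x,\pi)\in K$. For $\nu=(\lambda,\mu)\in\R^k\times\R^\ell$, the Lagrangian is $\Lg_\nu:=f+\nu\cdot c$. At an admissible point $z=(x,\pi)$, an index $i$ is \emph{active} if $c_i(z)=0$, and $\nu$ is a \emph{multiplier} if
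\begin{equation}\label{eq22}
\nu\ge0 \text{ on } K,\qquad \nu\cdot c(z)=0,\qquad D_{H,1}\Lg_\nu(z)=0.
\end{equation}
The Mangasarian--Fromovitz condition (MF) holds at $z$ if $D_{H,1}h(z)$ is onto and some $\bar u$ in its kernel satisfies $D_{H,1}g_i(z)\cdot\bar u>0$ for all active $i\le k$. It holds when the differentials $D_{H,1}c_i(z)$ of the active constraints are linearly independent.

\section{Static Optimization}
Let $P\subset\Y$ be open and $\pi_0\in P$. A \emph{segment} is always a compact line segment contained in $P$.

\vskip1mm\noindent
\underline{\bf Conditions on the solutions.}\\
{\bf (C{\sc sol})} For each $\pi\in P$, a solution $\ux(\pi)$ of $(\mathcal M,\pi)$ is given.\\
{\bf (C{\sc seg})} For each segment $S$, $V|_S$ is continuous and $\ux(S)$ is separable.

\vskip1mm\noindent
\underline{\bf Conditions on the data and on the multipliers.}\\
{\bf (C{\sc fon})} For each $\pi\in P$, the data are Hadamard differentiable at $(\ux(\pi),\pi)$.\\
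{\bf (C{\sc mul})} For each $\pi\in P$, a multiplier $\nu(\pi)$ at $(\ux(\pi),\pi)$ is given.

\vskip1mm
Neither $\ux$ nor $\nu$ is assumed to be measurable. Under (C{\sc fon}), condition (C{\sc seg}) holds as soon as $\ux$ is continuous on segments. We define $p:P\to\Y^*$ by
\[
p(\pi):=D_{H,2}f(\ux(\pi),\pi)+\sum_{i}\lambda_i(\pi)D_{H,2}g_i(\ux(\pi),\pi)+\sum_{j}\mu_j(\pi)D_{H,2}h_j(\ux(\pi),\pi).
\]

\noindent
\underline{\bf Alternative conditions.}\\
{\bf (R1)} For each $\pi\in P$, $h(\cdot,\pi)$ is continuous near $\ux(\pi)$, (MF) holds at $(\ux(\pi),\pi)$, and all the multipliers at this point give the same $p(\pi)$.\\
{\bf (R2)} $D^+_G\ux(\pi;\varpi)$ exists for all $\pi\in P$ and $\varpi\in\Y$.\\
{\bf (R3)} For some $j\in\{1,2\}$ and $\alpha\in\,]0,1]$, the data are $C^{j,\alpha}$ near the graph of $\ux$, and $\Hm^{j+\alpha}(\ux(S))=0$ for each segment $S$.\\
{\bf (R4)} For some $j\in\{1,2\}$, the data are $C^j$ near the graph of $\ux$, and $\ux(S)$ has $\sigma$-finite $\Hm^j$ measure for each segment $S$.

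\vskip1mm
Under (R1), multipliers exist automatically (Lemma \ref{lem44}). The last two requirements of (R1) hold when the active constraints have independent differentials.

\begin{theorem}[Envelope Theorem]\label{th31}
Assume {\rm (C{\sc sol}), (C{\sc seg}), (C{\sc fon}), (C{\sc mul})}, and any one of {\rm (R1)--(R4)}.
\begin{itemize}
\item[{\bf (i)}] Let $[\pi,\pi+\varpi]$ be a segment, $v(t):=V(\pi+t\varpi)$ and $q(t):=p(\pi+t\varpi)\cdot\varpi$. Then $v'=q$ at almost every point where $v$ is differentiable. Moreover $v$ is absolutely continuous on $[0,1]$ if and only if $q$ has an integrable majorant, and then
\begin{equation}\label{eq31}
V(\pi+\varpi)-V(\pi)=\int_0^1p(\pi+t\varpi)\cdot\varpi\,dt.
\end{equation}
\item[{\bf (ii)}] If $p(\pi_0+\theta\varpi)\cdot\varpi\to p(\pi_0)\cdot\varpi$ as $\theta\to0+$, then $D^+_GV(\pi_0;\varpi)=p(\pi_0)\cdot\varpi$. If this holds for every $\varpi$, then $D_GV(\pi_0)=p(\pi_0)$.
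\item[{\bf (iii)}] If $p$ is continuous at $\pi_0$, then $V$ is strictly differentiable at $\pi_0$ and $D_FV(\pi_0)=p(\pi_0)$. If $p$ is continuous on $P$, then $V$ is Fr\'echet $C^1$ on $P$.
\item[{\bf (iv)}] Suppose that {\rm (R2)} holds, or that {\rm (R1)} holds and each $h(\cdot,\pi)$ is continuous on $\G$. Then, conversely, strict differentiability of $V$ at $\pi_0$ implies continuity of $p$ at $\pi_0$.
\end{itemize}
\end{theorem}

The first corollary contains the three assertions of \cite[Theorem 3.1]{BY1}. It makes no assumption on $\X^*$, and its part $(\beta)$ uses no derivative of $\ux$.

\begin{corollary}\label{cor32}
Assume {\rm (C{\sc sol})} and the following conditions, in which $\psi$ runs over the data.
\begin{itemize}
\item[(a)] $D_H\psi(\ux(\pi_0),\pi_0)$ exists, and $D_{H,1}\psi(\ux(\pi),\pi)$ exists and is continuous in $\pi\in P$.
\item[(b)] For each $\pi\in P$, $h(\cdot,\pi)$ is continuous near $\ux(\pi)$.
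\item[(c)] The $k+\ell$ functionals $D_{H,1}c_i(\ux(\pi_0),\pi_0)$ are linearly independent.
\end{itemize}
Then, on an open ball $Q$ centered at $\pi_0$, the multiplier exists, is unique and is continuous. Moreover:
\begin{itemize}
\item[$(\alpha)$] If $D^+_G\ux(\pi_0;\varpi)$ exists, then $D^+_GV(\pi_0;\varpi)=p(\pi_0)\cdot\varpi$.
\item[$(\beta)$] Suppose also that {\rm (C{\sc fon})} holds, that each $D_{H,2}\psi(\ux(\pi),\pi)$ is continuous in $\pi$, and that $\ux$ maps segments to separable sets. Then $V$ is $C^1$ on $Q$ if and only if it is continuous on the segments of $Q$, and in that case $D_FV=p$. This is so whenever $\ux$ is continuous on segments.
\end{itemize}
\end{corollary}

The second corollary involves no constraint qualification.

\begin{corollary}\label{cor33}
Assume {\rm (C{\sc sol})} and {\rm (C{\sc mul})}, and let $j\in\{1,2\}$. Assertions {\rm (i)--(iii)} of Theorem \ref{th31} hold in each of the following cases, where the estimate is required as $\theta\to0+$, for each fixed $\pi\in P$ and $\varpi\in\Y$.
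\begin{itemize}
\item[$(\alpha)$] The data are $C^{j,\alpha}$ and $\|\ux(\pi+\theta\varpi)-\ux(\pi)\|=o(\theta^{1/(j+\alpha)})$.
\item[$(\beta)$] The data are $C^{j}$ and $\|\ux(\pi+\theta\varpi)-\ux(\pi)\|=O(\theta^{1/j})$.
\end{itemize}
In particular, $o(\theta^{1/3})$ suffices for $C^3$ data.
\end{corollary}

We can also let $c$ take its values in any normed space $\W$, with $K\subset\W$ a convex cone. Multipliers $\nu\in\W^*$ are still defined by \eqref{eq22}, and $p(\pi):=D_{H,2}\Lg_{\nu(\pi)}(\ux(\pi),\pi)$.

\begin{proposition}\label{prop34}
For such conic constraints, Theorem \ref{th31} remains true under {\rm (R2)}, and under {\rm (R3)} or {\rm (R4)} with $j=1$. Corollary \ref{cor33} remains true with $j=1$. In particular, $o(\theta^{1/2})$ suffices for $C^{1,1}$ data.
\end{proposition}

\begin{proposition}[Sharpness]\label{prop35}
Let $\Y=\R$ and $P=\,]0,1[$. In each of the following classes there is a problem whose solution is unique and has multipliers giving $p\equiv0$, although $V(\pi)=\pi$.
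\begin{itemize}
\item[(a)] One constraint, $C^{j,\alpha}$ data, and $\ux$ H\"older of exponent $1/(j+\alpha)$, for any prescribed $j\in\{1,2\}$ and $\alpha\in\,]0,1]$.
\item[(b)] One constraint, analytic data on a Hilbert space, and $\ux$ H\"older of exponent $1/3$.
\item[(c)] Conic constraints, analytic data on a Hilbert space, and $\ux$ H\"older of exponent $1/2$.
\end{itemize}
In {\rm (a)} and {\rm (b)}, every choice of multipliers gives $p\equiv0$.
\end{proposition}

Thus, in Corollary \ref{cor33}, $o$ cannot be replaced by $O$, no exponent can be lowered, and $j\ge3$ cannot be allowed.

\begin{remark}
The continuity of $V$ on segments does not follow from the other assumptions. Maximize $2(x\pi)^2-(x\pi)^4$ over $x\in\R$, with $\ux(0)=0$ and $\ux(\pi)=1/\pi$ otherwise. Then (R1) holds and $p\equiv0$, but $V(0)=0$ and $V=1$ elsewhere.
\end{remark}

\section{Proofs of the results of Section 3}
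\subsection{Results on functions of one variable} Given $v,q:[0,1]\to\R$, we put
\[
R(s,t):=v(s)-v(t)-q(t)(s-t).
\]
The following property will replace the relation $v'=q$.

\begin{definition}
The pair $(v,q)$ is \emph{coherent} on $E\subset[0,1]$ if $\sigma(B)$ is Lebesgue null for all $B\subset E$ and $\sigma:B\to\R$ with the following property: each $t\in B$ has a $\delta>0$ such that
\begin{equation}\label{eq41}
\delta\big(|s-t|+|\sigma(s)-\sigma(t)|\big)\le|R(s,t)|\quad\text{for all } s\in B \text{ with } |s-t|<\delta.
\end{equation}
\end{definition}
Coherence passes to countable unions of sets $E$, and from $(v,q)$ to $(-v,-q)$.

\begin{lemma}\label{lem42}
Let $(v,q)$ be coherent on $[0,1]$.
\begin{itemize}
\item[(a)] $v'=q$ at almost every point where $v$ is differentiable.
\item[(b)] If $v$ is continuous and $q\le\beta$ a.e.\ with $\beta$ integrable, then $q$ is integrable and $v(t)=v(0)+\int_0^tq$ for all $t$.
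\end{itemize}
\end{lemma}
\begin{proof}
(a) Let $B$ be the set where $v'$ exists and differs from $q$, and let $\sigma(t):=t$. For $t\in B$ we have $|R(s,t)|/|s-t|\to|v'(t)-q(t)|>0$. So \eqref{eq41} holds, and $B$ is null.

(b) We first show that
\begin{equation}\label{eq42}
v(t_1)-v(t_0)\le\int_{t_0}^{t_1}\beta\qquad(t_0<t_1).
\end{equation}
Suppose that this fails for some $t_0<t_1$. After a change on a null set, $\beta$ is finite and $\beta\ge q$ everywhere. The Vitali--Carath\'eodory theorem \cite[Theorem 2.25]{Ru} gives a lower semicontinuous integrable $u:[0,1]\to\,]-\infty,+\infty]$ with $u>\beta$ everywhere and $\int_{t_0}^{t_1}u<v(t_1)-v(t_0)$. The function $\sigma(t):=v(t)-\int_0^tu$ is continuous, and $\sigma(t_0)<\sigma(t_1)$.

For each $w\in[\sigma(t_0),\sigma(t_1)]$, take the first point of $[t_0,t_1]$ where $\sigma=w$, and let $B$ be the set of these points. By the intermediate value theorem, $\sigma$ is increasing on $B$. Given $t\in B$, choose $\delta\in\,]0,1]$ such that $u\ge q(t)+\delta$ within distance $\delta$ of $t$. For $s\in B$ with $|s-t|<\delta$,
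\[
R(s,t)=\big(\sigma(s)-\sigma(t)\big)+\int_t^s\big(u(\tau)-q(t)\big)\,d\tau,
\]
and both terms have the sign of $s-t$. Hence \eqref{eq41} holds and $\sigma(B)$ is null. This is absurd, since $\sigma(B)=[\sigma(t_0),\sigma(t_1)]$.

By \eqref{eq42}, $v(t)-\int_0^t\beta$ is nonincreasing. So $v'$ exists a.e.\ and is integrable, and $q=v'$ a.e.\ by (a). We conclude by applying \eqref{eq42} to $(v,q)$ with $\beta=q$, and to $(-v,-q)$ with $\beta=-q$.
\end{proof}

A one-sided bound on $R$ is enough for coherence.

\begin{lemma}\label{lem43}
Let $E\subset[0,1]$, $y:E\to\X$ and $r>0$. Suppose that for all $t\in E$ and $\varepsilon>0$ there are $C,\eta>0$ such that
\begin{equation}\label{eq43}
R(s,t)\le\varepsilon|s-t|+C\|y(s)-y(t)\|^r
\end{equation}
whenever $s\in E$, $|s-t|\le\eta$ and $\|y(s)-y(t)\|\le\eta$. Then $(v,q)$ is coherent on $E$ in each of the following cases.
\begin{itemize}
\item[(a)] $\Hm^r(y(E))=0$. This includes the case of a constant $y$.
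\item[(b)] $y(E)$ has $\sigma$-finite $\Hm^r$ measure, and one can always take $C=\varepsilon$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $B$ and $\sigma$ satisfy \eqref{eq41}. We may cut $B$ into countably many parts and treat each separately. So we may assume that $\Hm^r(y(B))<\infty$ and that, with a single $\delta$, the inequality in \eqref{eq41} and $|q(s)-q(t)|\le\delta/4$ hold for all $s,t\in B$.

Note that $R(s,t)+R(t,s)=(q(s)-q(t))(s-t)$. If $s,t\in B$ and \eqref{eq43} holds for both $(s,t)$ and $(t,s)$, with $\varepsilon\le\delta/4$, it follows that $|R(s,t)|\le\frac\delta2|s-t|+C\|y(s)-y(t)\|^r$. Then \eqref{eq41} gives
\begin{equation}\label{eq44}
|s-t|+|\sigma(s)-\sigma(t)|\le\frac{2C}{\delta}\|y(s)-y(t)\|^r.
\end{equation}

Take $\varepsilon=\delta/4$ and sort the points of $B$ according to an integer $n$ with $C\le n$ and $\eta\ge1/n$. Since $y(B)$ is separable, we may cut again so that $B$ and $y(B)$ have diameter at most $1/n$. Now \eqref{eq44} holds on all of $B$ with $C=n$. By \eqref{eq21}, $\Hm^1(\sigma(B))\le(2n/\delta)\Hm^r(y(B))$, which settles (a).

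In case (b), fix $\varepsilon\in\,]0,\delta/4]$. Let $B_i$ be the set of the $t\in B$ such that \eqref{eq43} holds with $C=\varepsilon$ for all $s\in B$ satisfying $\|y(s)-y(t)\|\le1/i$. On $B$ we already know that $|s-t|\le(2n/\delta)\|y(s)-y(t)\|^r$, so the sets $B_i$ increase to $B$. By \eqref{eq44} and \eqref{eq21}, $\Hm^1(\sigma(B_i))\le(2\varepsilon/\delta)\Hm^r(y(B))$. Let $i\to\infty$, then $\varepsilon\to0$.
\end{proof}

\subsection{Estimates of the value function}
\begin{lemma}\label{lem44}
Let $x$ solve $(\mathcal M,\pi)$. Suppose that the data are Hadamard differentiable at $z=(x,\pi)$ and that {\rm (MF)} holds there. Let $U\subset\G$ be a neighborhood of $x$, let $\varpi\in\Y$, and let $\beta\in\R$ satisfy $\beta<D_2\Lg_\nu(z)\cdot\varpi$ for every multiplier $\nu$ at $z$. Then
\[
V(\pi+\theta\varpi)>V(\pi)+\theta\beta
\]
for all sufficiently small $\theta>0$ such that $h(\cdot,\pi+\theta\varpi)$ is continuous on $U$.

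In particular, a multiplier exists if $h(\cdot,\pi)$ is continuous near $x$. For this last assertion, Hadamard differentiability with respect to $x$ suffices.
\end{lemma}
\begin{proof}
Consider the maximization of $Df(z)\cdot(u,\varpi)$ over $u\in\X$, subject to $Dh(z)\cdot(u,\varpi)=0$ and to $Dg_i(z)\cdot(u,\varpi)\ge0$ for the active $i\le k$. Only finitely many linear forms occur, so this is a finite dimensional linear program. It is feasible by (MF). By duality, its value is the infimum of $D_2\Lg_\nu(z)\cdot\varpi$ over the multipliers, with $\inf\emptyset=+\infty$. This value exceeds $\beta$, because a finite dual value is attained. Adding a small positive multiple of $\bar u$ to a suitable feasible point, we obtain $u$ such that $Dh(z)\cdot(u,\varpi)=0$ and
\begin{equation}\label{eq45}
Df(z)\cdot(u,\varpi)>\beta,\qquad Dg_i(z)\cdot(u,\varpi)>0\quad(i\le k \text{ active}).
\end{equation}

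Let $A:\R^\ell\to\X$ be a linear right inverse of $D_1h(z)$. Choose $\rho>0$ such that \eqref{eq45} holds for all the vectors $u+Aw$, $\|w\|\le\rho$. These vectors form a compact set. Put $z_\theta(w):=z+\theta(u+Aw,\varpi)$. For small $\theta>0$ and all $\|w\|\le\rho$, we therefore have $z_\theta(w)\in U\times\Y$ and
\[
f(z_\theta(w))>V(\pi)+\theta\beta,\qquad g_i(z_\theta(w))>0\ \ (i\le k),\qquad \|w-\theta^{-1}h(z_\theta(w))\|\le\rho.
\]
If $h(\cdot,\pi+\theta\varpi)$ is continuous on $U$, Brouwer's theorem gives a fixed point $w$ of the map $w\mapsto w-\theta^{-1}h(z_\theta(w))$. Then $z_\theta(w)$ is admissible, and the estimate follows.

If there were no multiplier, we could take $\varpi=0$ and $\beta=0$, and obtain $V(\pi)>V(\pi)$. For $\varpi=0$, only increments of $x$ are used.
\end{proof}

The next lemma does not use optimality.

\begin{lemma}\label{lem45}
Let $E\subset[0,1]$. For each $t\in E$, let $z(t)=(x(t),\pi+t\varpi)$ be an admissible point with a multiplier $\nu(t)$, and suppose that $v(t)=f(z(t))$ and $q(t)=D_2\Lg_{\nu(t)}(z(t))\cdot\varpi$. Let $j\in\{1,2\}$. Then $(v,q)$ is coherent on $E$ in each of the following cases.
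\begin{itemize}
\item[(a)] The data are $C^{j,\alpha}$ near $z(E)$, and $\Hm^{j+\alpha}(x(E))=0$.
\item[(b)] The data are $C^j$ near $z(E)$, and $x(E)$ has $\sigma$-finite $\Hm^j$ measure.
\end{itemize}
For $j=1$ this also holds with conic constraints.
\end{lemma}
\begin{proof}
We verify \eqref{eq43} with $y=x$. Fix $t\in E$ and put
\[
\Lambda:=\Lg_{\nu(t)},\qquad \Delta x:=x(s)-x(t),\qquad\Delta z:=z(s)-z(t).
\]
The symbols $o$ and $O$ refer to $|s-t|+\|\Delta x\|\to0$ with $s\in E$, and may depend on $t$. For $r>1$ we have $\|\Delta z\|^r=o(|s-t|)+O(\|\Delta x\|^r)$.

\vskip1mm\noindent
{\sf The case $j=1$.} By \eqref{eq22}, $v(s)\le\Lambda(z(s))$ with equality at $s=t$, and $D\Lambda(z(t))\cdot\Delta z=q(t)(s-t)$. Hence
\begin{equation}\label{eq46}
R(s,t)\le\Lambda(z(s))-\Lambda(z(t))-D\Lambda(z(t))\cdot\Delta z.
\end{equation}
The right-hand side is $O(\|\Delta z\|^{1+\alpha})$ in case (a) and $o(\|\Delta z\|)$ in case (b). So Lemma \ref{lem43} applies.

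\vskip1mm\noindent
{\sf The case $j=2$.} Cutting $E$ into finitely many parts, we may assume that the set $I$ of active indices at $z(s)$ is the same for all $s\in E$. We may also assume that, for a fixed $J\subset I$, $(D_1c_i(z(s)))_{i\in J}$ is a basis of the span of $(D_1c_i(z(s)))_{i\in I}$. Since $\nu(t)$ is supported in $I$, we now have $v(s)=\Lambda(z(s))$ for all $s\in E$.

A multiplier exists at $z(s)$, so $D_1f(z(s))$ belongs to this span. So does $D_1\Lambda(z(s))$, and we can write
\begin{equation}\label{eq47}
D_1\Lambda(z(s))=\sum_{i\in J}\kappa_i(s)\,D_1c_i(z(s)).
\end{equation}
The left-hand side is $O(\|\Delta z\|)$, because $D_1\Lambda(z(t))=0$. Choose vectors $(e_i)_{i\in J}$ biorthogonal to $(D_1c_i(z(t)))_{i\in J}$. Evaluating \eqref{eq47} on them gives a linear system for $\kappa(s)$ whose matrix tends to the identity. Hence $\kappa_i(s)=O(\|\Delta z\|)$.

For $i\in J$ we have $c_i(z(s))=c_i(z(t))=0$. Taylor's formula at $z(s)$ then gives $D_1c_i(z(s))\cdot\Delta x=O(|s-t|+\|\Delta z\|^2)$. With \eqref{eq47} we obtain
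\[
D_1\Lambda(z(s))\cdot\Delta x=o(|s-t|)+O(\|\Delta z\|^3).
\]
Since $D_2\Lambda(z(s))\cdot\varpi\to q(t)$, it follows that
\begin{equation}\label{eq48}
\tfrac12\big(D\Lambda(z(t))+D\Lambda(z(s))\big)\cdot\Delta z=q(t)(s-t)+o(|s-t|)+O(\|\Delta z\|^3).
\end{equation}

Put $\chi(\tau):=\Lambda(z(t)+\tau\Delta z)$. An integration by parts gives
\[
\chi(1)-\chi(0)=\tfrac12\big(\chi'(0)+\chi'(1)\big)+\int_0^1(\tfrac12-\tau)\big(\chi''(\tau)-\chi''(0)\big)\,d\tau.
\]
The left-hand side is $v(s)-v(t)$, and the first term on the right is \eqref{eq48}. The integral is $O(\|\Delta z\|^{2+\alpha})$ in case (a) and $o(\|\Delta z\|^2)$ in case (b). As $2+\alpha\le3$, we get respectively
\[
R(s,t)=o(|s-t|)+O(\|\Delta x\|^{2+\alpha})\qquad\text{and}\qquad R(s,t)=o(|s-t|+\|\Delta x\|^2).
\]
Lemma \ref{lem43} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{th31}} Fix a segment $[\pi,\pi+\varpi]$. Define $v$ and $q$ as in (i), and put $x(t):=\ux(\pi+t\varpi)$. We first show that $(v,q)$ is coherent on $[0,1]$.

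Under (R3) or (R4), this is Lemma \ref{lem45}. Under (R2), the quotient $(x(s)-x(t))/|s-t|$ has one-sided limits at $t$. By Hadamard differentiability, the right-hand side of \eqref{eq46} is then $o(|s-t|)$, and Lemma \ref{lem43} applies with a constant $y$.

Assume (R1). Consider the open balls $U\subset\G$ whose radius is rational and whose center lies in a fixed countable dense subset of $x([0,1])$. Put
\[
E_U:=\{t\in[0,1]:\ x(t)\in U \text{ and } h(\cdot,\pi+t\varpi)\text{ is continuous on } U\}.
\]
These countably many sets cover $[0,1]$. Let $t\in E_U$. All the multipliers at $(x(t),\pi+t\varpi)$ give the same slope $q(t)$. So Lemma \ref{lem44}, used in the directions $\varpi$ and $-\varpi$, shows that for each $\varepsilon>0$ we have $R(s,t)\ge-\varepsilon|s-t|$ for all $s\in E_U$ close to $t$. Lemma \ref{lem43}, applied to $(-v,-q)$ with a constant $y$, gives coherence on each $E_U$, hence on $[0,1]$.

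\vskip1mm\noindent
{\sf Conclusion (i).} Apply Lemma \ref{lem42}. For the converse implication, if $v$ is absolutely continuous, then $q=v'$ a.e., so $q$ is integrable.

\vskip1mm\noindent
{\sf Conclusion (ii).} The function $\theta\mapsto p(\pi_0+\theta\varpi)\cdot\varpi$ is bounded for small $\theta\ge0$. So \eqref{eq31} holds on $[\pi_0,\pi_0+\theta\varpi]$. Divide by $\theta$ and let $\theta\to0+$.

\vskip1mm\noindent
{\sf Conclusion (iii).} If $\|p-p(\pi_0)\|\le\varepsilon$ on a ball of $P$, then \eqref{eq31} holds on every segment of this ball. It shows that $V-p(\pi_0)$ is $\varepsilon$-Lipschitz there. Both assertions follow.

\vskip1mm\noindent
{\sf Conclusion (iv).} Let $p_0:=D_FV(\pi_0)$, and let $V-p_0$ be $\varepsilon$-Lipschitz on an open ball around $\pi_0$. Take $\pi$ in this ball and $\varpi\in\Y$. Under (R1), Lemma \ref{lem44} with $U=\G$ gives $(p(\pi)-p_0)\cdot\varpi\le\varepsilon\|\varpi\|$. Under (R2), \eqref{eq46} gives $(p(\pi)-p_0)\cdot\varpi\ge-\varepsilon\|\varpi\|$. In both cases $\|p-p_0\|\le\varepsilon$ on the ball. \qed

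\subsection{Proof of Corollary \ref{cor32}} By (c), there are vectors $e_1,\dots,e_{k+\ell}$ such that the matrix $(D_1c_i(\ux(\pi),\pi)\cdot e_n)_{i,n}$ is the identity at $\pi_0$. By (a), it is continuous in $\pi$, hence invertible on a ball $Q$. On $Q$ the constraints thus have independent differentials, and Lemma \ref{lem44} provides a multiplier. This multiplier solves the invertible system $D_1\Lg_\nu(\ux(\pi),\pi)\cdot e_n=0$, $1\le n\le k+\ell$. So it is unique and continuous.

For $(\alpha)$ we argue as in \cite{BY1}. If $\lambda_i(\pi_0)>0$, then $\lambda_i(\pi)>0$ and $g_i(\ux(\pi),\pi)=0$ near $\pi_0$. Thus $V(\pi)=\Lg_{\nu(\pi_0)}(\ux(\pi),\pi)$ near $\pi_0$, and the chain rule gives the formula.

In $(\beta)$, condition (R1) holds on $Q$ and $p$ is continuous. If $V$ is continuous on the segments of $Q$, Theorem \ref{th31}(iii) applies. The converse is obvious. \qed

\subsection{Proofs of Corollary \ref{cor33} and of Proposition \ref{prop34}} In Corollary \ref{cor33}, $\ux$ is continuous on segments, so (C{\sc seg}) holds. Lemma \ref{lem21} gives (R3) in case $(\alpha)$ and (R4) in case $(\beta)$.

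Under (R2), and when $j=1$, the constraints enter the preceding proofs only through \eqref{eq46}. This inequality follows from \eqref{eq22} for any cone, which proves Proposition \ref{prop34}. \qed

\subsection{Proof of Proposition \ref{prop35}} We need a standard fact, which is used again in Section 5.

\begin{lemma}\label{lem46}
Let $\phi:[0,T]\times\R^N\to\R$ and its partial differentials of order at most $3$ in the second variable be continuous and bounded. Let $j\in\{1,2\}$, $\alpha\in\,]0,1]$ and $r:=j+\alpha$. Then $F(z):=\int_0^T\phi(t,z(t))\,dt$ is $C^{j,\alpha}$ on $L^r([0,T],\R^N)$, and its differentials are obtained by differentiating under the integral.
\end{lemma}
\begin{proof}
The $j$-th differential of $\phi(t,\cdot)$ is bounded and Lipschitz, hence $\alpha$-H\"older, uniformly in $t$. H\"older's inequality gives
\[
\int_0^T|u|^\alpha|w_1|\cdots|w_j|\le\|u\|_r^\alpha\|w_1\|_r\cdots\|w_j\|_r.
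\]
So the formal $j$-th differential of $F$ is $\alpha$-H\"older. The same inequality with $w_1=u$ bounds the Taylor remainder of the formal differential of order $j-1$ by $C\|u\|_r^{1+\alpha}$. When $j=2$, the first order remainder of $F$ itself is $O(\|u\|_2^2)=O(\|u\|_r^2)$.
\end{proof}

(a) Let $r:=j+\alpha$ and $\G=\X:=L^r(0,1)$. Take $\phi\in C^\infty_c(\R)$ equal to $3\xi^2-2\xi^3$ on $[-1,2]$. We maximize $F(x):=\int_0^1\phi(x(\tau))\,d\tau$ subject to $g(x,\pi)\ge0$, where
\[
g(x,\pi):=-\|\Gamma(x,\pi)\|^2_{\ell^2},\qquad \Gamma(x,\pi):=\Big(\frac1{n!}\int_0^1\tau^nx(\tau)\,d\tau-\frac{\pi^{n+1}}{(n+1)!}\Big)_{n\ge0}.
\]
By Lemma \ref{lem46}, $F$ is $C^{j,\alpha}$. The map $\Gamma$ is the sum of a bounded linear map of $x$ and of an entire function of $\pi$, so $g$ is analytic.

A point $x$ is admissible if and only if all the moments of $x-\mathbf 1_{[0,\pi]}$ vanish. Thus $\ux(\pi)=\mathbf 1_{[0,\pi]}$ is the only admissible point, $V(\pi)=\pi$, and $\|\ux(\pi')-\ux(\pi)\|=|\pi'-\pi|^{1/r}$. We have $DF(\ux(\pi))=0$ because $\phi'(0)=\phi'(1)=0$, and $Dg(\ux(\pi),\pi)=0$ because $\Gamma$ vanishes there. So every $\lambda\ge0$ is a multiplier, and each gives $p(\pi)=0$.

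(b) For $r=3$ we may take $\phi(\xi)=3\xi^2-2\xi^3$ on all of $\R$, and $F$ is then a continuous polynomial on $L^3$. Restrict the problem to the Hilbert space of the functions of $H^{1/6}(\R)$ which vanish outside $[0,1]$. This space embeds continuously in $L^3$ by Sobolev's inequality. By the Fourier transform, the squared norm of the indicator of an interval of length $\theta\le1$ is at most
\[
C\int_\R(1+|\xi|^{1/3})\min(\theta^2,\xi^{-2})\,d\xi\le C'\theta^{2/3}.
\]
So $\ux$ takes its values in this space and is H\"older of exponent $1/3$.

(c) Let $\X:=L^2(0,1)$, $\W:=L^1(0,1)\times\R$ and $K:=\{0\}\times\R_+$. We maximize $\int_0^1x$ subject to $(x^2-x,\,g(x,\pi))\in K$. Again $\ux(\pi)=\mathbf 1_{[0,\pi]}$ and $V(\pi)=\pi$. Since $(2\ux(\pi)-1)^2=1$, the element $(1-2\ux(\pi),0)$ of $L^\infty\times\R$ is a multiplier. It gives $p(\pi)=0$. \qed

\begin{remark}
The last requirement of (R1) cannot be omitted. With the cubic $F$ on $L^3$, maximize $y\in\R$ subject to $F(x)-\pi-y\ge0$ and $\pi-F(x)-y\ge0$. Then $V\equiv0$ on $]0,1[$, and (MF) holds at the solution $(\mathbf 1_{[0,\pi]},0)$. But the multiplier $(0,1)$ gives $p\equiv1$.
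\end{remark}

\section{Calculus of Variations}
\subsection{An envelope theorem} Let $M\subset\R^n$ be open, $a_0,a_T\in M$, and $P\subset\Y$ open. The \emph{integrands} $L,\mathfrak g_i,\mathfrak h_j$ are continuous real functions on $[0,T]\times M\times\R^n\times\Y$. We denote by $C^1_{0,0}$ the space of the $u\in C^1([0,T],\R^n)$ with $u(0)=u(T)=0$.

\vskip1mm\noindent
\underline{\bf Condition on the solutions.}\\
{\bf (D{\sc sol})} For each $\pi\in P$, a solution $x(\pi)$ of $(\mathcal V,\pi)$ is given, and $V$ is continuous on segments. We put $\zeta_\pi(t):=(x(\pi)(t),x(\pi)'(t),\pi)$.

\vskip1mm\noindent
\underline{\bf Condition on the integrands.}\\
{\bf (D{\sc int})} For each $\pi\in P$, there are $\rho>0$ and $\xi\in L^1(0,T)$ with the following property. For each integrand $\psi$ and each $t$, the function $\psi(t,\cdot)$ is $\xi(t)$-Lipschitz on $B(\zeta_\pi(t),\rho)$ and Hadamard differentiable at $\zeta_\pi(t)$.

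\vskip1mm
We say that $x(\pi)$ is an \emph{extremal} of a linear combination $\psi$ of the integrands if it solves the weak Euler equation
\[
\int_0^T\big(D_{H,2}\psi(t,\zeta_\pi(t))\cdot u(t)+D_{H,3}\psi(t,\zeta_\pi(t))\cdot u'(t)\big)\,dt=0\qquad(u\in C^1_{0,0}).
\]
A \emph{multiplier} is a pair $\nu=(\lambda,\mu)\in\R^k_+\times\R^\ell$, vanishing on the inactive constraints, such that $x(\pi)$ is an extremal of $L_\nu:=L+\sum\lambda_i\mathfrak g_i+\sum\mu_j\mathfrak h_j$.

\vskip1mm\noindent
\underline{\bf Alternative conditions.}\\
{\bf (S1)} For each $\pi\in P$, $x(\pi)$ is an extremal of no nontrivial linear combination of the integrands of the active constraints.\\
{\bf (S2)} The integrands are $C^3$, a multiplier exists for each $\pi\in P$, and, for all $\pi\in P$ and $\varpi\in\Y$,
\[
\int_0^T\|x(\pi+\theta\varpi)'(t)-x(\pi)'(t)\|^3\,dt=o(\theta)\qquad(\theta\to0+).
\]

\begin{theorem}[Envelope Theorem]\label{th51}
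Assume {\rm (D{\sc sol}), (D{\sc int})}, and either {\rm (S1)} or {\rm (S2)}. Then multipliers exist. For every choice $\nu(\pi)$ of them, assertions {\rm (i)--(iii)} of Theorem \ref{th31} hold with
\[
p(\pi)\cdot\varpi=\int_0^TD_{H,4}L_{\nu(\pi)}(t,\zeta_\pi(t))\cdot\varpi\,dt.
\]
\end{theorem}

Theorem 5.1(III) of \cite{BY1} requires both a normality condition like (S1) and directional derivatives of $\pi\mapsto x(\pi)$ in the $C^1$ norm. Condition (S2) requires neither. We do not claim that the exponent in (S2) is optimal for this special class of problems.

\subsection{Nonlinear integral functionals} The following lemma is essentially \cite[Lemma 5.2]{BY1}.

\begin{lemma}\label{lem52}
Under {\rm (D{\sc int})}, for each integrand $\psi$ and each $\pi\in P$, the functional $(x,\pi')\mapsto\int_0^T\psi(t,x(t),x'(t),\pi')\,dt$ is Lipschitz near $(x(\pi),\pi)$ in $C^1\times\Y$. It is Hadamard differentiable at this point, and its differential is obtained by differentiating under the integral.
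\end{lemma}
\begin{proof}
The Lipschitz property follows by integration. Let $\theta_i\to0+$ and $(u_i,\varpi_i)\to(u,\varpi)$ in $C^1\times\Y$. The difference quotients of the integrand converge, for each $t$, to the differential of $\psi(t,\cdot)$ at $\zeta_\pi(t)$ applied to $(u(t),u'(t),\varpi)$. For large $i$ they are bounded by a constant multiple of $\xi$, so dominated convergence applies. The limit is linear in $(u,\varpi)$, and it is bounded because of the Lipschitz property.
\end{proof}

\subsection{Proof of Theorem \ref{th51}} Write $x=\bar a+u$, where $\bar a$ is the affine function joining $a_0$ to $a_T$ and $u\in C^1_{0,0}$. This turns $(\mathcal V,\pi)$ into a problem $(\mathcal M,\pi)$ on an open subset of the separable space $C^1_{0,0}$. By Lemma \ref{lem52}, (C{\sc fon}) holds, and the two definitions of the multipliers and of $p$ agree.

Condition (S1) says that the active constraints have independent differentials. With Lemma \ref{lem52} it gives (R1), and Theorem \ref{th31} applies.

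Now assume (S2). Fix a segment $[\pi,\pi+\varpi]$ and use $s\in\R$ as the parameter, through $\pi+s\varpi$. Take open sets $O_N$ increasing to $M\times\R^n\times\R$, and smooth functions $\chi_N$, compactly supported in $M\times\R^n\times\R$, with $\chi_N=1$ on $O_N$. Let $E_N$ be the set of the $s\in[0,1]$ such that
\[
\big(x(\pi+s\varpi)(t),\,x(\pi+s\varpi)'(t),\,s\big)\in O_N\quad\text{for all } t\in[0,T].
\]
By compactness of $[0,T]$, the sets $E_N$ cover $[0,1]$.

Fix $N$, multiply the integrands by $\chi_N$, and extend them by zero. Give $C^1_{0,0}$ the norm $\|u'\|_{L^3}$. The affine map $(u,s)\mapsto(\bar a+u,\bar a'+u',s)$ is continuous into $L^3$. So the truncated functionals are $C^{2,1}$ for this norm, by Lemma \ref{lem46}. For $s\in E_N$, they have the same values and first variations at the solution as the original ones. The solution therefore remains admissible, with the same multiplier and the same $v(s)$ and $q(s)$.

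By (S2) and Lemma \ref{lem21}, the set of the solutions along the segment is $\Hm^3$-null for the new norm. Lemma \ref{lem45}(a), which needs neither completeness nor optimality, shows that $(v,q)$ is coherent on each $E_N$, hence on $[0,1]$. Conclusions (i)--(iii) were deduced in Section 4 from coherence and from the continuity of $v$ alone, so they hold here. \qed

\end{document}
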